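# Randomized Greedy Algorithms for On-Line Set-Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider on-line set-covering in the model where the $n$ ground elements arrive one at a time, each revealing the content of all the sets that contain it. Ausiello, Bourgeois, Giannakos and Paschos showed that, up to lower-order terms, the best deterministic competitive ratio in this model is $\sqrt{n/2}\approx 0.707\sqrt n$. We give a randomized algorithm whose ratio against an oblivious adversary is at most $0.55\sqrt n$ for all large $n$. We also show that no randomized algorithm achieves less than $\sqrt{n/8}-O(1)$. For weighted sets we obtain the randomized ratio $2\sqrt{n/e}+O(n^{1/4})$, whereas every deterministic algorithm has ratio at least $\sqrt{2n}-O(1)$. Our algorithms know neither $n$ nor the value of the optimum, and the bounds do not depend on the number of sets.

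*Key words:* on-line algorithm, randomized algorithm, set-covering, competitive ratio, fair allocation

## 1. Introduction

A librarian receives requests for journals that her library does not carry. Publishers sell journals in bundles, and each request brings her the catalogues of the bundles that include the requested title. She must subscribe to one of them at once, and she would like to end up with few subscriptions. This is an instance of *on-line set-covering*: titles are ground elements, bundles are sets, and her choices are compared with the smallest cover that could be found with hindsight.

The obvious policy is to take the bundle with the most new titles. Its weakness is that the right bundle may lose, time after time, to a slightly larger one whose other titles are all available from a single publisher she has not yet heard of. Every deterministic policy can be misled in this way. She might instead draw a bundle by lottery, giving a fair chance to each title that she has seen in the catalogues and does not yet carry.

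In this paper we show that such a lottery has a better competitive ratio than every deterministic policy, for both unweighted and weighted sets. We also bound how much can be gained by randomization.

## 2. Preliminaries and Related Work

An instance consists of a ground set $C$ of $n$ elements and a family $\mathcal S$ of $m$ subsets whose union is $C$. We write $k^*$ for the size of a minimum cover. In the weighted version every set has a weight $w(S)\geqslant0$, and the total weight is to be minimized.

We work in model $\mathcal M_2$ of Ausiello, Bourgeois, Giannakos and Paschos [2]. Nothing is known initially, and all elements of $C$ arrive one by one. The arrival of $\sigma$ reveals the names, contents and weights of the sets containing $\sigma$. The algorithm may add revealed sets to its solution $\mathcal S'$, irrevocably, and $\sigma$ must be covered before the next arrival. The adversary is *oblivious*: it fixes the instance and the arrival order in advance. The competitive ratio of a randomized algorithm is the worst ratio of its expected cost to the optimum.

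The main result of [2] concerns `TAKE-LARGEST-ON-FUTURE-ITEMS`, which covers an uncovered $\sigma$ by a set with the most uncovered elements. Up to lower-order terms,¹ it uses at most $\sqrt{2n(k^*-1)}$ sets, and no deterministic algorithm has a better guarantee. The resulting ratio is $\sqrt{n/2}$, attained at $k^*=2$. The weighted case is left in [2] with an example on which the natural greedy rule has ratio $n$.

We introduce an algorithm `TAKE-BY-LOTTERY` with a parameter $\epsilon\in(0,1)$. For each fixed $k^*$, its expected number of sets is at most
$$c_\epsilon\sqrt{(k^*-1)^{1+\epsilon}\,n}+o(\sqrt n),$$
where $c_\epsilon$ is an explicit constant (Theorem 2). As $\epsilon\to0$ this expression becomes the bound of [2], and a suitable positive $\epsilon$ makes it strictly smaller for any fixed $k^*\geqslant2$. The single choice $\epsilon=2/5$ gives ratio $0.55\sqrt n$ for large $n$, whatever the value of $k^*$. The table lists the coefficients of $\sqrt n$ as $n\to\infty$.

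| | deterministic | randomized, upper bound | randomized, lower bound |
|---|---|---|---|
| competitive ratio | $0.707\ldots$ [2] | $0.55$ | $0.353$ |
| cover size when $k^*=2$ | $1.414\ldots$ [2] | $0.95$ | $0.707$ |
| weighted competitive ratio | $\geqslant1.414$ | $1.214$ | $0.707$ |

Most later work bounds the ratio in terms of $m$. Ratio $O(\log m\log n)$ is achieved deterministically when the set system is known [1], and by randomized algorithms when it is not [3]. Recent randomized lower bounds in terms of $m$ appear in [5,13]. These upper bounds are better than ours when $\log m\log n=o(\sqrt n)$. The hard instances of [2] have far more sets, and we know of no earlier improvement of the ratio $\sqrt{n/2}$ for unrestricted $m$. On-line domination with revealed neighborhoods is studied, under different rules, in [4,8].

Square-root bounds also arise in *universal* set-covering, where the whole system is known and each element is assigned a set in advance. Jia et al. [10] obtain ratio $O(\sqrt n)$ without weights and $O(\sqrt{n\log n})$ with weights. Ezra et al. [6] show that the latter analysis is tight for that algorithm.

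The objectives defining our lotteries are the proportionally fair and $\alpha$-fair utilities of [11,14], and their optimality conditions are standard. Proportional fairness has been used for on-line scheduling in [9]. Our design was guided by posterior sampling, where the algorithm imitates the conditional law of the optimum (see [12] for a recent use in on-line covering). No result of these papers is needed in the proofs.

Section 3 contains the lower bounds. Section 4 presents the algorithms and the main results, and Section 5 discusses what remains open.

¹ Such terms are needed. With sets $\{1,2\},\{3,4\},\{1,3\}$ and arrival order $1,2,4,3$, the greedy rule may take $3>\sqrt8$ sets.

## 3. Simple Lower Bounds for Model $\mathcal M_2$

We use the layered construction of [2], choosing the hidden solution at random. The deterministic part of the following statement is due to [2] and is included for comparison.

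**Theorem 1** *Let $k^*\geqslant2$ and $n\geqslant3(k^*-1)$. For every randomized algorithm there is an input with $n$ elements and optimum $k^*$ on which*
$$\mathbf E|\mathcal S'|\geqslant\sqrt{n(k^*-1)/2}-(k^*-1)/4 .$$
*For a deterministic algorithm, the right-hand side may be replaced by $\sqrt{2n(k^*-1)}-3(k^*-1)/2$.*

**Proof.** Put $P=k^*-1$, and let $N\geqslant2$ be the largest integer with $PN(N+1)/2\leqslant n$. Then $N+3/2>\sqrt{2n/P}$.

Form $P$ disjoint blocks in $C$, each consisting of $N$ layers of sizes $1,\ldots,N$. A *path* consists of one element from each layer of a block. Choose one *hidden* path per block, uniformly and independently. The family $\mathcal S$ consists of all paths and the set $B$ of all elements outside the hidden paths.

The hidden paths and $B$ form a cover. Every cover contains a path of each block, because of the first layers, and one path per block does not suffice. So the optimum is $P+1$.

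The elements of the hidden paths arrive first, block by block and layer by layer. During this period $B$ is not revealed, and the sets revealed depend only on the elements that have arrived.

Fix a block, and let $b_i$ be the number of its paths taken once its $i$th hidden element has been processed, with $b_0=0$. Given the past, that element is uniform in a layer of size $i$ with at most $b_{i-1}$ covered elements. Hence
$$\mathbf Eb_i\geqslant1+(1-1/i)\,\mathbf Eb_{i-1},$$
and induction gives $\mathbf Eb_N\geqslant(N+1)/2$. Some choice of the hidden paths therefore forces expected cost at least $P(N+1)/2$.

Against a deterministic algorithm, choose the $i$th hidden element uncovered whenever $b_{i-1}<i$. Then $b_i\geqslant i$ for all $i$, and at least $PN$ paths are taken. ■

Now take $P=1$. In the weighted case, give weight $0$ to $B$ and weight $1$ to the paths, so that the optimum is $1$.

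**Corollary 1** *For $n\geqslant3$, every randomized algorithm has competitive ratio at least $\sqrt{n/8}-1/8$. In the weighted case the ratio is at least $\sqrt{n/2}-1/4$ for randomized algorithms, and at least $\sqrt{2n}-3/2$ for deterministic ones.*

## 4. Lotteries in Model $\mathcal M_2$

Our algorithms act only on the arrival of an uncovered element, which we call a *step*. At a step with arriving element $\sigma$, let $U$ be the set of uncovered elements, including those not yet seen. Put
$$F=\{S\in\mathcal S:\sigma\in S\},\qquad V=U\cap\bigcup_{S\in F}S .$$
The algorithm knows $F$ and $V$. A *lottery* is a probability distribution $\mu$ on $F$. It covers $x$ with probability $p(x)=\sum_{S\ni x}\mu(S)$, and $p(\sigma)=1$.

Each element has a counter $y(x)\in[0,\epsilon]$, initially $0$. After a lottery, the counters of $V$ become
$$y'(x)=\min\{y(x)+p(x),\epsilon\}.\tag{1}$$
A prime always denotes the value of a quantity just after the step. In statements about one step, expectations are conditional on the past.

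When $p$ is positive on $V$, we write
$$G(X)=\sum_{x\in X\cap V}e^{y(x)}p(x)^{-\epsilon},\qquad \Lambda=\sum_{x\in V}e^{y(x)}p(x)^{1-\epsilon}.$$
Note that $\Lambda=\sum_{S\in F}\mu(S)G(S)$. We also set
$$s=1+\epsilon,\qquad\kappa=(\epsilon/e)^\epsilon,\qquad\rho(t)=e^tt^{-\epsilon},$$
with $\rho(0)=\infty$ and $0\cdot\infty=0$. The function $\rho$ decreases on $[0,\epsilon]$ and attains its global minimum $1/\kappa$ at $\epsilon$.

The following inequality is used for both algorithms.

**Lemma 1** *Let $0<\epsilon\leqslant1$, and consider a lottery with $p>0$ on $V$. For all $X\subseteq V$ and $H,d\geqslant0$,*
$$(H+d)^s\;\mathbf E\sum_{x\in X\cap U'}\rho(y'(x))\leqslant H^s\sum_{x\in X}\rho(y(x))+d^sG(X).$$

**Proof.** Consider one element, with counter $y$ and probability $p$. It remains uncovered with probability $1-p\leqslant e^{-p}$, and $\rho(y')\leqslant\rho(y+p)$. Its contribution to the left-hand side is therefore at most $e^y(H+d)^s/(y+p)^\epsilon$.

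Convexity of $t\mapsto t^s$, applied to $H/y$ and $d/p$ with weights $y$ and $p$, gives
$$\frac{(H+d)^s}{(y+p)^\epsilon}\leqslant\frac{H^s}{y^\epsilon}+\frac{d^s}{p^\epsilon}.$$
This also holds for $y=0$ under our convention. Multiply by $e^y$ and sum over $X$. ■

### 4.1. *Algorithm* `TAKE-BY-LOTTERY`

Fix $\epsilon\in(0,1)$. At every step, `TAKE-BY-LOTTERY` does the following.

1. It chooses a lottery $\mu$ maximizing $\sum_{x\in V}e^{y(x)}p(x)^{1-\epsilon}$.
2. It adds to $\mathcal S'$ one set drawn from $\mu$.
3. It updates the counters by (1).

For example, suppose that all counters are zero and that $F$ consists of $\{\sigma\}\cup X_1$ and $\{\sigma\}\cup X_2$, where $X_1,X_2\subseteq U\setminus\{\sigma\}$ are disjoint and nonempty. The two sets are then drawn with probabilities proportional to $|X_1|^{1/\epsilon}$ and $|X_2|^{1/\epsilon}$. At $\epsilon=0$, the objective is the expected number of newly covered elements, and we recover the greedy rule of [2].

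**Lemma 2** *At every step, $p>0$ on $V$, and $G(S)\leqslant\Lambda$ for every $S\in F$.*

**Proof.** The function $t^{1-\epsilon}$ has infinite slope at $0$. If some $p(x)$ were zero, moving a little probability to a set containing $x$ would increase the objective. So $p>0$ on $V$. The derivative of the objective in the direction from $\mu$ to the point mass at $S$ is $(1-\epsilon)(G(S)-\Lambda)$, and it cannot be positive. ■

Thus a small $\Lambda$ means that the uncovered elements of every set of $F$ have a good chance of being covered. The next lemma will show that $\Lambda$ cannot be large too often. Define
$$\phi(t)=e^t(1-t)^{1-\epsilon},\qquad Z=\sum_{x\in U}\phi(y(x)).$$
Initially $Z=n$, and always $Z\leqslant e|U|$.

**Lemma 3** *At every step there is a number $D\geqslant0$, determined before the draw, such that*
$$\mathbf EZ'\leqslant Z-(1-\epsilon)D\qquad\text{and}\qquad\Lambda\leqslant Z^\epsilon D^{1-\epsilon}.$$

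**Proof.** Let $D=\sum_{x\in V}p(x)e^{y(x)}(1-y(x))^{-\epsilon}$. On $[0,\epsilon]$, the derivative of $\ln\phi$ is $\beta(t)=(\epsilon-t)/(1-t)$, which is decreasing and lies in $[0,1)$. For an element of $V$, with $\beta=\beta(y)$, we get
$$(1-p)\phi(y')\leqslant(1-p)e^{\beta p}\phi(y)\leqslant(1-p)^{1-\beta}\phi(y)\leqslant\bigl(1-(1-\beta)p\bigr)\phi(y).$$
Since $(1-\beta)\phi(y)=(1-\epsilon)e^y(1-y)^{-\epsilon}$, summation gives the first inequality. The second is Hölder's inequality, because
$$e^yp^{1-\epsilon}=\phi(y)^\epsilon\bigl(pe^y(1-y)^{-\epsilon}\bigr)^{1-\epsilon}.\qquad\blacksquare$$

The constant in our bound is
$$c_\epsilon=2\sqrt{\kappa A^s},\qquad\text{where}\qquad A=\int_0^1(1-t^s)^{1/s}\,dt=\frac{\Gamma(1+1/s)^2}{\Gamma(1+2/s)}\in[1/2,1].$$

Fix an optimal cover $S_1^*,\ldots,S_{k^*}^*$ and a partition of $C$ into classes $C_i\subseteq S_i^*$. A step has *type* $i$ if $\sigma\in C_i$.

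We shall count several kinds of steps separately. A *marking* selects some of the steps, where the decision to mark a step depends only on the input and on the earlier draws. Markings are used only in the analysis.

**Proposition 1** *Suppose that in every run the marked steps have at most $j\geqslant1$ different types. Let $Z^\circ$ be the value of $Z$ just before the first marked step, or $0$ if there is none. If $z\geqslant\max\{\mathbf EZ^\circ,\,e\,j^{1-\epsilon}\}$, then the number $T$ of marked steps satisfies*
$$\mathbf ET\leqslant\Bigl(1+O\bigl((j^{1-\epsilon}/z)^{1/4}\bigr)\Bigr)\,c_\epsilon\sqrt{j^sz},$$
*with an absolute constant in the $O$-term.*

**Proof.** Put $\eta=\sqrt{(jA)^{1-\epsilon}/(\kappa z)}$. Since $\kappa\geqslant1/e$, we have $\eta\leqslant1$.

Give each type $i$ a *level* $H_i\in[0,1]$, initially $0$. At a marked step of type $i$, define
$$v=1-H_i^s,\qquad d=\min\{1-H_i,\ \eta v^{\epsilon/s}\},$$
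and raise $H_i$ by $d$. At an unmarked step put $v=0$ and leave the levels unchanged. (The levels follow, in discrete form, the extremal function of an integral inequality of Schmidt [15]. We do not use that inequality.)

We bound separately the two terms of
$$T=\sum_{\text{marked}}v+\sum_{\text{marked}}(1-v).$$

*The first sum.* Fix a type. At a marked step of this type with $d=\eta v^{\epsilon/s}$, we have
$$v=\frac d\eta\,(1-H_i^s)^{1/s}.$$
The numbers $d(1-H_i^s)^{1/s}$ are terms of an upper Riemann sum, of mesh at most $\eta$, for a function that decreases from $1$ to $0$ on $[0,1]$. Their total is at most $A+\eta$. There is at most one other step of this type with $v>0$, since such a step raises $H_i$ to $1$. Hence, in every run,
$$\sum_{\text{marked}}v\leqslant M:=j\,(A/\eta+2).\tag{2}$$

*The second sum.* Consider
$$\Phi=\sum_iH_i^s\sum_{x\in C_i\cap U}\rho(y(x)).$$
This quantity is finite. Indeed, $H_i>0$ only after a step of type $i$, and such a step makes all counters in $C_i\cap U$ positive.

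Counters only increase and $U$ only shrinks, so a term of $\Phi$ whose level is unchanged cannot increase. At a marked step of type $i$, the element $\sigma$ leaves $U$. This removes at least $H_i^s/\kappa=(1-v)/\kappa$ from $\Phi$. Apply Lemma 1 to $X=(C_i\cap U)\setminus\{\sigma\}$, and Lemma 2 to $S_i^*\in F$. Since $d^s\leqslant\eta^sv^\epsilon$, we obtain
$$\mathbf E\Phi'\leqslant\Phi-(1-v)/\kappa+\eta^sv^\epsilon\Lambda .$$
As $\Phi$ starts at $0$ and is never negative,
$$\mathbf E\sum_{\text{marked}}(1-v)\leqslant\kappa\eta^s\;\mathbf E\sum_{\text{marked}}v^\epsilon\Lambda.\tag{3}$$

*The right-hand side of (3).* Put $L=\sqrt M$. Let $W$ start at $M+L$ and decrease by $v$ at every step. By (2) we always have $W'\geqslant L$, and so $W'/W\geqslant(1+1/L)^{-1}$.

We use Lemma 3, the concavity of $t^\epsilon$, and the weighted inequality of arithmetic and geometric means:
$$\begin{aligned}
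W^\epsilon Z-\mathbf E\bigl[(W')^\epsilon Z'\bigr]
&\geqslant\bigl(W^\epsilon-(W')^\epsilon\bigr)Z+(1-\epsilon)(W')^\epsilon D\\
&\geqslant\epsilon\,W^{\epsilon-1}vZ+(1-\epsilon)(W')^\epsilon D\\
&\geqslant(W'/W)^{\epsilon(1-\epsilon)}\,v^\epsilon Z^\epsilon D^{1-\epsilon}\\
&\geqslant(1+1/L)^{-1}\,v^\epsilon\Lambda .
\end{aligned}$$
Summing from the first marked step onwards gives
$$\mathbf E\sum_{\text{marked}}v^\epsilon\Lambda\leqslant(1+1/L)(M+L)^\epsilon z\leqslant(1+M^{-1/2})^2M^\epsilon z.\tag{4}$$

Finally, $M\leqslant(1+4\eta)jA/\eta$ and $M\geqslant1/(2\eta)$. So (2)–(4) yield
$$\mathbf ET\leqslant\bigl(1+O(\sqrt\eta)\bigr)\left(\frac{jA}\eta+\kappa\eta\,(jA)^\epsilon z\right).$$
By the choice of $\eta$, both terms in the last bracket equal $\sqrt{\kappa(jA)^sz}$. ■

We can now prove the main result.

**Theorem 2** *Fix $\epsilon\in(0,1)$. As $n\to\infty$, the cover computed by* `TAKE-BY-LOTTERY` *against an oblivious adversary satisfies:*

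*(i) $\mathbf E|\mathcal S'|\leqslant(1+o(1))\,c_\epsilon\sqrt{(k^*)^{1+\epsilon}\,n}$, uniformly in $k^*$;*

*(ii) $\mathbf E|\mathcal S'|\leqslant c_\epsilon\sqrt{(k^*-1)^{1+\epsilon}\,n}+o(\sqrt n)$, for every fixed $k^*$.*

**Proof.** For (i), mark every step and apply Proposition 1 with $j=k^*$ and $z=n$. The error term is uniform because $j^{1-\epsilon}/z\leqslant n^{-\epsilon}$.

For (ii), put $\delta=1/\ln n$ and divide the steps into three kinds. A step of type $i$ is

- *late* if $|U|\leqslant k^*\delta n$;
- *heavy* if it is not late and $|C_i\cap U|>\delta n$;
- *light* otherwise.

At the first late step, $Z\leqslant ek^*\delta n$. Proposition 1 with $j=k^*$ and $z=ek^*\delta n$ bounds the expected number of late steps by $O(\sqrt{\delta n})=o(\sqrt n)$.

At a heavy step of type $i$, Lemma 2 and Hölder's inequality give
$$\delta n<G(S_i^*)\leqslant\Lambda\leqslant e\,n^\epsilon\Bigl(\sum_{x\in V}p(x)\Bigr)^{1-\epsilon}.$$
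Such a step therefore covers at least $(\delta/e)^{1/(1-\epsilon)}n$ new elements in expectation. Only $n$ elements are ever covered, so the expected number of heavy steps is at most $(e\ln n)^{1/(1-\epsilon)}=o(\sqrt n)$.

Now consider the last step of a run that is not late, if there is one. Some class $C_i$ then has more than $\delta n$ uncovered elements. The same was true at all earlier steps, so no light step of this run has type $i$. The light steps thus have at most $k^*-1$ types, and there are none if $k^*=1$.

By Lemma 3, $Z$ is a nonnegative supermartingale, so the light steps satisfy $\mathbf EZ^\circ\leqslant n$. Proposition 1 with $j=k^*-1$ and $z=n$ completes the proof. ■

**Corollary 2** *With $\epsilon=2/5$,* `TAKE-BY-LOTTERY` *has competitive ratio at most $0.55\sqrt n$ for all sufficiently large $n$.*

**Proof.** Here $A=\Gamma(12/7)^2/\Gamma(17/7)=0.6562\ldots$ and $c_{2/5}<1.0152$.

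For $k^*\leqslant7$ use part (ii). Among these values, $(k^*-1)^{0.7}/k^*$ is largest at $k^*=3$, and $1.0152\cdot2^{0.7}/3<0.5498$.

For $k^*\geqslant8$ use part (i), noting that $1.0152\cdot8^{-0.3}<0.545$. ■

Other values of $\epsilon$ give a direct comparison with the bound of [2] for prescribed values of $k^*$.

**Corollary 3** *With $\epsilon=4/5$, if $k^*=2$ and $n$ is sufficiently large, then $\mathbf E|\mathcal S'|\leqslant0.95\sqrt n$. With $\epsilon=1/(2K)$, for a fixed integer $K\geqslant2$, all instances with $2\leqslant k^*\leqslant K$ satisfy*
$$\mathbf E|\mathcal S'|\leqslant\bigl(e^{-1/(4K)}+o(1)\bigr)\sqrt{2n(k^*-1)}.$$

**Proof.** The first claim follows from $c_{4/5}=0.948\ldots$

For the second, $A$ is the area of the region $\{a,b\geqslant0:a^s+b^s\leqslant1\}$, which lies in the triangle $a+b\leqslant2^{\epsilon/s}$. Hence $A^s\leqslant2^{\epsilon-1}$. With $j=k^*-1$, this gives
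$$\frac{c_\epsilon^2\,j^s}{2j}=2\kappa A^sj^\epsilon\leqslant(2\epsilon j/e)^\epsilon\leqslant e^{-1/(2K)}.\qquad\blacksquare$$

### 4.2. *Algorithm* `TAKE-BY-WEIGHTED-LOTTERY`

In this subsection $\epsilon=1$. Thus $\Lambda=\sum_{x\in V}e^{y(x)}$, $G(X)=\sum_{x\in X\cap V}e^{y(x)}/p(x)$, and $\rho\geqslant e$. Let $\bar w=\sum_{S\in F}\mu(S)w(S)$ be the expected cost of a lottery.

If $F$ contains a set of weight $0$, the algorithm takes it and leaves the counters unchanged. Otherwise it chooses a lottery maximizing
$$\frac1\Lambda\sum_{x\in V}e^{y(x)}\ln p(x)-2\ln\bar w,\tag{5}$$
takes one set drawn from it, and updates the counters by (1).

A maximizer of (5) has $p>0$ on $V$. For $S\in F$, put $\theta=\bar w/w(S)$. The derivative of (5) towards the point mass at $S$ is $G(S)/\Lambda-1-2(1/\theta-1)$, and it cannot be positive. Hence
$$G(S)\leqslant\Lambda\,\frac{2-\theta}\theta,\qquad0<\theta<2,\tag{6}$$
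where $\theta<2$ follows from $G(S)>0$. So a lottery that is expensive compared with $S$ must give the elements of $S$ better chances.

**Theorem 3** *Against an oblivious adversary,* `TAKE-BY-WEIGHTED-LOTTERY` *has competitive ratio at most*
$$2\sqrt{n/e}+5n^{1/4}+4$$
*for every $n$. The bound also holds with respect to the optimal fractional cover.*

**Proof.** Fix $S\in\mathcal S$. We show that the expected cost of the steps with $\sigma\in S$ is at most $w(S)$ times the stated bound. Multiplying by the coefficient of $S$ in a fractional cover and summing over $S$ then proves the theorem. If $w(S)=0$ these steps cost nothing, so assume $w(S)>0$.

Define
$$Y=\frac1e\sum_{x\in S\cap U}\rho(y(x))\in[0,\infty],\qquad R=n^{1/4}+\Bigl(\frac1e\sum_{x\in U}e^{y(x)}\Bigr)^{1/2}.$$
The quantity $Y$ never increases. Since $(1-p)e^p\leqslant1$, Jensen's inequality gives $\mathbf ER'\leqslant R$ at every step.

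Our potential is the harmonic mean
$$\Psi(Y,R)=\frac{2YR}{Y+R},\qquad\Psi(\infty,R)=2R.$$
It is concave, and nondecreasing in both arguments. Therefore
$$\mathbf E\,\Psi(Y',R')\leqslant\Psi(\mathbf EY',R)\leqslant\Psi(Y,R).\tag{7}$$

Consider a step with $\sigma\in S$ at which a lottery is held. Its expected cost is $\theta w(S)$. Put
$$Y_0=Y,\qquad Y_1=Y-1\geqslant0,\qquad Q=R^2(2-\theta)/\theta .$$
The term of $\sigma$ in $Y$ is at least $1$. By (6) and $\Lambda\leqslant eR^2$, we have $G(S)\leqslant eQ$. Lemma 1, applied to $(S\cap U)\setminus\{\sigma\}$ with $H+d=1$, gives
$$\mathbf EY'\leqslant\min_{0\leqslant H\leqslant1}\bigl(H^2Y_1+(1-H)^2Q\bigr)=:Y_2,\qquad\text{that is,}\qquad\frac1{Y_2}=\frac1{Y_1}+\frac1Q .$$

Let $\alpha_l=Y_l/(Y_l+R)$ for $l=0,1,2$, so that $1\geqslant\alpha_0\geqslant\alpha_1\geqslant\alpha_2\geqslant0$. Direct calculation, also valid when $Y_1$ is $0$ or $\infty$, gives
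$$R(\alpha_0-\alpha_1)=(1-\alpha_0)(1-\alpha_1),\qquad R(\alpha_1-\alpha_2)=\frac\theta{2-\theta}\,\alpha_1\alpha_2 .$$
Write $\gamma=\alpha_0-\alpha_2$. Adding these identities and using the Cauchy–Schwarz inequality, we get
$$R\gamma\geqslant\theta\left(\frac{(1-\alpha_0)^2}\theta+\frac{\alpha_2^2}{2-\theta}\right)\geqslant\frac\theta2(1-\gamma)^2 .$$
Since $\theta<2$, it follows that $2R\gamma\geqslant\theta-4\gamma$. As $R\geqslant n^{1/4}$,
$$\theta\leqslant(1+2n^{-1/4})\,2R\gamma .$$

By (7), the expected decrease of $\Psi$ at this step is at least $2R\gamma$, and at every other step it is nonnegative. The potential starts at no more than $2\sqrt{n/e}+2n^{1/4}$ and is never negative. The expected sum of the values $\theta$ is therefore at most
$$(1+2n^{-1/4})\bigl(2\sqrt{n/e}+2n^{1/4}\bigr)\leqslant2\sqrt{n/e}+5n^{1/4}+4.\qquad\blacksquare$$

Since $2/\sqrt e<1.214<\sqrt2$, Corollary 1 shows that for large $n$ this ratio is smaller than that of every deterministic algorithm.

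### 4.3. *Some remarks about computing the lotteries*

Between steps, both algorithms store only one counter and one bit for each element seen. The maximizations need not be exact.

**Proposition 2** *Fix $\epsilon$, and let $0<\zeta\leqslant1/2$. Each lottery can be replaced by one computed with a number of arithmetic operations and evaluations of elementary functions polynomial in $|F|$, $|V|$ and $1/\zeta$. The bounds of Theorems 2 and 3 then increase by a factor of at most $1+3\zeta$.*

**Proof.** In the unweighted case, let $\nu=\mu$ and $g(\nu)=\Lambda/(1-\epsilon)$. Then $\partial_Sg=G(S)$ and $\langle\nu,\nabla g\rangle=\Lambda\geqslant1$.

In the weighted case, use the distribution $\nu(S)=\mu(S)w(S)/\bar w$, which determines $\mu$. Put $r(x)=\sum_{S\in F,\,S\ni x}\nu(S)/w(S)=p(x)/\bar w$. Then (5) becomes
$$g(\nu)=\ln r(\sigma)+\frac1\Lambda\sum_{x\in V}e^{y(x)}\ln r(x),$$
with $\partial_Sg=\theta(1+G(S)/\Lambda)$ and $\langle\nu,\nabla g\rangle=2$.

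In both cases, the proofs use optimality only through $p>0$ and the inequality $\max_S\partial_Sg\leqslant\langle\nu,\nabla g\rangle$. Suppose that this inequality holds with an extra factor $1+3\zeta$. In the unweighted case the factor multiplies the right-hand side of (3), and the heavy steps remain negligible. In the weighted case it amounts to replacing $w(S)$ by $(1+3\zeta)w(S)$ in (6).

To find such a $\nu$, we use the Frank–Wolfe method [7]. Restrict attention to $\nu=(1-\zeta)\nu_1+\zeta\nu_0$, where $\nu_0$ is uniform on $F$ and $\nu_1$ is any distribution. All coordinates of $\nu$ are at least $\zeta/|F|$. So $p>0$ on $V$, and the first and second derivatives of $g$ are polynomially bounded, independently of the weights.

As long as some $S$ has $\partial_Sg>\langle\nu_1,\nabla g\rangle+\zeta$, move $\nu_1$ towards the point mass at $S$ by a suitable inverse-polynomial amount. This raises $g$ by an inverse-polynomial amount, so the process stops after polynomially many moves. Since $\nabla g\geqslant0$ and $\langle\nu,\nabla g\rangle\geqslant1$, we then have
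$$\max_S\partial_Sg\leqslant\frac{\langle\nu,\nabla g\rangle}{1-\zeta}+\zeta\leqslant(1+3\zeta)\langle\nu,\nabla g\rangle.\qquad\blacksquare$$

With $\zeta=10^{-4}$, the constant $0.55$ of Corollary 2 is preserved.

## 5. Discussion

In model $\mathcal M_2$, the ratio of `TAKE-LARGEST-ON-FUTURE-ITEMS` is optimal only among deterministic algorithms. Replacing its linear objective by a concave one lowers the ratio from about $0.707\sqrt n$ to $0.55\sqrt n$, and Theorem 1 shows that randomization can gain at most a factor of two asymptotically. A similar lottery handles arbitrary weights, with ratio of the optimal order $\sqrt n$ and a constant below the deterministic lower bound.

We have not determined the exact randomized constants. The coefficient of $\sqrt n$ lies between $0.353$ and $0.55$ without weights, and between $0.707$ and $1.214$ with weights.

The comparison with [2] for a given $k^*$ also has a limit. For $\epsilon=2/5$, the bound of Theorem 2(ii) is below $\sqrt{2n(k^*-1)}$ when $2\leqslant k^*\leqslant6$. Larger values of $k^*$ do not determine the competitive ratio, but improving on them requires a smaller $\epsilon$, and the gain in Corollary 3 tends to zero as $K$ grows. We do not know whether a randomized algorithm can gain a fixed factor over $\sqrt{2n(k^*-1)}$ when $k^*\to\infty$ with $k^*=o(n)$.
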